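# Polynomial-Time Kernel Tensor Learning with Many Modes: Bounded Terms, Fixed Rank and the Parity Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a sum of $d$ products of $K$ functions from a reproducing kernel Hilbert space (RKHS) can be learned with time and sample size polynomial in $K$. We assume a fixed rank $d$, bounded rank-one terms, independent inputs with a known common distribution, and independent sub-Gaussian noise. The RKHS contains the constants and satisfies standard complexity and infinity-norm conditions. If it contains no nonconstant $\pm1$-valued function, we construct an estimator that runs in time polynomial in $K$ and the sample size $n$ and has squared error $\mathrm{poly}(K)\,n^{-1/2}$. No initial solution, incoherence or lower bound on the signal is needed. Under standard hardness hypotheses for noisy parity, the result is sharp in two ways. The exponent $1/2$ cannot be improved in polynomial time, however smooth the kernel is. If the RKHS does contain a nonconstant $\pm1$-valued function, no positive exponent is attainable in polynomial time, even at rank one.

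## 1 Introduction

Sums of products of functions of single variables are used to model interactions among many data sources [4, 23]. Their appeal is that a model of rank $d$ with $K$ modes has only $dK$ unknown functions. One therefore hopes that the cost of learning grows slowly with $K$.

Existing theory supports this hope only in part. Gaussian process estimators have good statistical guarantees [12, 14], but these do not bound the cost of posterior sampling. Suzuki et al. [25] proved that alternating minimization attains the rate $dKn^{-1/(1+s)}$ up to a factor $\log(dK)$, where $s\in(0,1)$ measures the complexity of the RKHS. Their theorem requires incoherent components and an initial solution near the truth. They left initialization open and suggested that computation and statistical accuracy may trade off.

Their bound also contains a factor $\hat R^{2K}$ with $\hat R\ge16$, so it applies only when $n$ is exponential in $K$. There is a reason to expect an obstacle here, since a parity of bits has rank one and learning it under noise is believed to be hard.

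In this paper, we show that for fixed rank, bounded terms and the sampling model below, parity is the only obstacle. Suppose that the RKHS satisfies the usual regularity conditions and contains no nonconstant $\pm1$-valued function. The latter holds for every continuous kernel when the input distribution has connected support. Then, for each fixed $\beta\in(\frac12,\frac1{1+s})$, an estimator computable in time $(nK)^{O(1)}$ satisfies

$$\mathrm E\|\hat f-f^*\|_{L_2}^2=O\big(Kn^{-1/2}+K^{2d+2}n^{-\beta}\big).$$

Assuming that sparse noisy parity is hard, the exponent $1/2$ is the best possible among polynomial-time estimators whose error is polynomial in $K$. In quasi-polynomial time, every exponent below $1/(1+s)$ is attainable. Thus, under this hypothesis, the trade-off suggested in [25] occurs when there are many modes, and we determine its polynomial-time side exactly.

## 2 Problem setting: nonlinear tensor model with many modes

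Fix a probability space $(\mathcal X,P)$ and a separable RKHS $\mathcal H$ on it whose measurable kernel is bounded by $1$. We identify functions that agree almost everywhere, and suppose that $\mathcal H$ contains the constants and at least one nonconstant function. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, $|\cdot|$ for the Euclidean norm, and $Pf$ for the mean of $f$. Let $(\lambda_j,e_j)$ be the eigensystem of the kernel, with the $e_j$ orthonormal in $L_2(P)$. Then $\|\sum_ja_je_j\|_{\mathcal H}^2=\sum_ja_j^2/\lambda_j$.

We observe $n$ independent copies of $(x,y)$, where $x=(x^{(1)},\dots,x^{(K)})\sim P^K$ and

$$y=f^*(x)+\epsilon,\qquad f^*=\sum_{r=1}^dv_ru_r,\qquad u_r(x)=\prod_{k=1}^Ku_{r,k}(x^{(k)}),\qquad \|u_{r,k}\|=1.\tag{1}$$

The triple $(\mathcal X,P,\mathcal H)$ is known and $d$ is fixed, while $n$ and $K$ vary freely. We count arithmetic operations and ignore rounding. We assume that one can efficiently sample from $P$ and evaluate the eigensystem and any fixed function in $\mathcal H$.

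**Example 1: hidden interaction.** Let $P$ be uniform on $[0,1]$, let $|S|=\log_2K$, and put

$$f^*(x)=\prod_{k\in S}\cos(\pi x^{(k)})+\prod_{k=1}^K\big(1+K^{-1}\cos(2\pi x^{(k)})\big).$$

The first term has squared norm $1/K$ and is orthogonal to every function of fewer than $|S|$ modes. Exhaustive search for $S$ takes time $K^{\Theta(\log K)}$. The second term is much larger and depends on all modes. In general, the terms of (1) may also nearly cancel.

## 3 Screening and sweeping algorithm

The algorithm uses a centered feature map $\varphi:\mathcal X\to\mathbb R^{d_0}$, a finite set $\mathcal N\ni1$ of unit vectors in $L_2(P)$, and numbers $\omega,\theta,q$. They do not depend on $n$, $K$ or $f^*$, and are specified in Section A.1. Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $\lfloor n/3\rfloor$, and form $K$ disjoint batches of size $\lfloor n/(3K)\rfloor$ from $\mathcal D_1$.

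**Screening.** Put $\Phi(x)=(\varphi(x^{(k)}))_{k\le K}$ and $\Sigma=\mathrm E[\Phi\Phi^\top]$. For a current fit $g$, let

$$\hat G(g)=\frac1{|\mathcal D_2|}\sum_{(x,y)\in\mathcal D_2}(y-g(x))^2\big(\Phi(x)\Phi(x)^\top-\Sigma\big).$$

Take the orthogonal projection onto the eigenvectors of its $d$ largest eigenvalues (all of them if $d_0K\le d$). Let $\ell_k$ be the trace of the $k$th diagonal block of this projection, and set

$$S(g)=\{k:\ell_k\ge\omega^2/(32\log n)\}.\tag{2}$$

Since $\sum_k\ell_k\le d$, we have $|S(g)|=O(\log n)$.

**Probes.** Let $V=\operatorname{span}\mathcal N$, and let $\mathcal N_n\supset\mathcal N$ be a $1/n$-net of the unit sphere of $V$ of size $n^{O(1)}$. A *probe* is a tuple $p=(p_1,\dots,p_K)\in\mathcal N_n^K$. Let $\mathcal Q(S)$ be the set of probes such that, apart from at most $q$ exceptional modes, $p_k\in\mathcal N$ for $k\in S$ and $p_k=1$ for $k\notin S$. Then

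$$|\mathcal Q(S)|\le|\mathcal N|^{|S|}(1+K|\mathcal N_n|)^q.\tag{3}$$

**Sweeping.** Given a probe $p$ and $J=\{k_1,\dots,k_b\}\subset[K]$, we build spaces $W_i$ of functions of the modes $k_1,\dots,k_i$, each of dimension at most $d$. Start with $W_0=\mathbb R$. At step $i$, put $O_i=[K]\setminus\{k_1,\dots,k_i\}$ and take an orthonormal basis $(w_a)$ of $W_{i-1}$. Consider the test functions

$$w_a\cdot e_j(x^{(k_i)})\prod_{k\in T}e_{j_k}(x^{(k)})\prod_{k\in O_i\setminus T}p_k(x^{(k)}),\qquad T\subset O_i,\ |T|<d.\tag{4}$$

Form a matrix $\hat M_i$ with rows indexed by $(a,j)$ and columns indexed by $(T,(j_k)_{k\in T})$. If $\lambda_j\prod_{k\in T}\lambda_{j_k}\ge\tau_n:=n^{-1/(1+\theta)}$, the entry is the average of $y$ times (4) over batch $i$. Otherwise it is zero.

Let $W_i$ be spanned by the $d$ leading left singular vectors of $\hat M_i$, or fewer if its rank is smaller, read as combinations of the functions $w_ae_j$. The output is $W(p,J)=W_b$.

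> **Algorithm 1** Screening and sweeping procedure
>
> 1. Set $\mathcal G_0=\{0\}$.
> 2. For $t=1,\dots,d$, and for every $g\in\mathcal G_{t-1}$, $p\in\mathcal Q(S(g))$ and $J\subset[K]$ with $|J|\le d^2$:
>    - compute $W=W(p,J)\otimes W(p,[K]\setminus J)$;
>    - for each $w$ in a grid that is a $1/n$-net of the ball of radius $dB$ in $W$, insert $g+\operatorname{clip}(w)$ into $\mathcal G_t$.
> 3. Return the element $\hat f$ of $\mathcal G=\bigcup_{t=0}^d\mathcal G_t$ with the least squared error on $\mathcal D_3$.

Here $B$ is the bound in Assumption 1 below, and $\operatorname{clip}$ truncates to $[-dB,dB]$. If $n$ is smaller than $6K$ or a constant given in Section A.1, we return $0$.

## 4 Assumptions for the analysis

Fix $R,B,L\ge1$ and put $\mathcal U=\{u\in\mathcal H:\|u\|=1,\ \|u\|_{\mathcal H}\le R\}$.

**Assumption 1** (Boundedness)**.**

- (A1-1) $u_{r,k}\in\mathcal U$ for all $r,k$.
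- (A1-2) $\|v_ru_r\|_\infty\le B$ for all $r$.
- (A1-3) The noise is independent of $x$, and $\mathrm Ee^{t\epsilon}\le e^{L^2t^2/2}$ for all real $t$.

Condition (A1-2) cannot be replaced by $|v_r|\le1$. Indeed, let $P|u|<1$ and $f=\prod_ku(x^{(k)})$, with standard Gaussian noise. The samples generated by $f$ and $-f$ are within total variation $n(P|u|)^K$. Hence every estimator has risk at least $1/4$ for one of them when $n\le\frac12(P|u|)^{-K}$.

**Assumption 2** (Complexity)**.** There are $c>0$ and $s\in(0,1)$ with $\lambda_j\le cj^{-1/s}$.

**Assumption 3** (Infinity norm)**.** There are $c_2>0$ and $s_2\in(0,1)$ with $\|u\|_\infty\le c_2\|u\|^{1-s_2}\|u\|_{\mathcal H}^{s_2}$ for all $u\in\mathcal H$.

These two conditions are also used in Theorem 3 of [25], where the first is expressed through entropy numbers (see [24] for the equivalence). The next condition decides tractability.

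**Assumption 4** (No sign function)**.** Every $u\in\mathcal H$ with $u^2=1$ almost everywhere is constant.

This restricts only the space, and imposes no genericity on $f^*$. It holds if the kernel is continuous and $P$ has connected support. For instance, the Sobolev space of order $m\ge1$ on $[0,1]$ with the uniform distribution satisfies Assumptions 2–4 with $s=s_2=1/(2m)$. Assumption 4 fails for the delta kernel on a finite set, which is the setting of tensor completion.

## 5 Polynomial-time learnability and its limits

Throughout, $C$ denotes constants that depend only on $(\mathcal X,P,\mathcal H)$ and $d,R,B,L,\beta$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and fix $\beta\in(\frac12,\frac1{1+s})$. Algorithm 1 runs in time $C(nK)^C$, its output can be evaluated within the same time, and for all $n$ and $K$,*

$$\mathrm E\|\hat f-f^*\|^2\le C\big(Kn^{-1/2}+K^{2d+2}n^{-\beta}\big).$$

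The proofs are in the supplementary material. The main difficulty is that squaring a sum of products creates cross terms, which may cancel the diagonal terms almost completely.

We overcome this with a concentration inequality that does not depend on the coefficients (Lemma A.3). For any combination $h$ of $d$ products $u_r$, an additive statistic under the density $h^2/\|h\|^2$ stays close to its mean under one of the densities $u_r^2$. Consequently, screening locates all but $O(1)$ of the strongly varying modes of some term that has not yet been learned. A suitable probe then suppresses the dissimilar terms, and sweeping recovers the sum of the similar ones without separating them.

The $n^{-1/2}$ term comes only from screening.

**Theorem 2.** *Under the conditions of Theorem 1, let $S$ range over all sets of at most $8\omega^{-1}\log n$ modes in place of $S(g)$. The resulting estimator has risk at most $CK^{2d}n^{-\beta}$ and running time at most $Cn^C\min\{K^{C\log n},2^{CK}\}$.*

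We next consider lower bounds. Call an estimator *efficient with exponent $\beta$* if, for some constant $a$, it can be computed and evaluated in time $O((nK)^a)$ and has risk $O(K^an^{-\beta})$ uniformly in $n$, $K$ and $f^*$.

In the *noisy parity* problem, one must recover a nonempty set $S\subset[N]$, with probability at least $2/3$, from independent samples $(b,b_0)$. Here $b$ is uniform on $\{\pm1\}^N$, and $b_0$ is $\prod_{k\in S}b_k$ flipped independently with probability $1/4$. In *sparse noisy parity*, $|S|\le\log_2N$. The standard hypotheses are that neither problem has a randomized polynomial-time algorithm; see [7, 26] for algorithms.

**Theorem 3.** *Let $d=B=L=1$, and let $R$ be sufficiently large in terms of $(P,\mathcal H)$. Consider targets satisfying (A1-1) and (A1-2).*

1. *With standard Gaussian noise, an efficient estimator with exponent $\beta>1/2$ yields a polynomial-time algorithm for sparse noisy parity.*
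2. *With standard Gaussian noise, if Assumption 4 fails, an efficient estimator with any exponent $\beta>0$ yields a polynomial-time algorithm for noisy parity.*
3. *If (A1-3) is replaced by $|y|\le1$ and $\mathrm E[y\mid x]=f^*(x)$, an efficient estimator with any exponent $\beta>0$ yields a polynomial-time algorithm for sparse noisy parity.*

Theorems 1 and 3 together give a dichotomy.

**Corollary 4.** *Suppose that Assumptions 1–3 and both parity hypotheses hold, with $d,B,L$ fixed and $R$ fixed and sufficiently large. If Assumption 4 holds, the largest exponent of an efficient estimator is exactly $1/2$. Otherwise, no efficient estimator has a positive exponent.*

Part 3 of Theorem 3 shows that independence of the noise is also essential. Finally, for statistical query algorithms, the power of $K$ has to grow with the rank. Such an algorithm sees only expectations of $[-1,1]$-valued functions of $(x,y)$, up to an adversarial error $\tau$.

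**Proposition 5.** *Let $P$ be uniform on the circle, let $\mathcal H$ contain $\cos$ and $\sin$, and let the noise be standard Gaussian. Take $R$ sufficiently large in terms of $\mathcal H$, and $B=2^{d-1}$. Any deterministic statistical query algorithm that guarantees $\|\hat f-f^*\|<1/2$ makes at least $e^{-4}\tau^2\big(\binom Kd-1\big)$ queries.*

## 6 Relation to existing works

The closest work is [25]. Its guarantee is local and needs $n$ exponential in $K$. On the other hand, it allows unknown and mode-dependent input distributions and discrete modes, and it gives the exact exponent $1/(1+s)$. Our theorems do not contain those features. We know of no earlier algorithm with time and sample size polynomial in $K$ for the class in Section 4.

Recovery from chosen, noiseless function values has been studied for smooth rank-one functions [2, 16, 20] and for tensors of constant rank [5]. The observation that a bounded, non-negligible product has only logarithmically many exceptional factors is used in [16], where enumerating them has quasi-polynomial cost. Our screening step avoids the corresponding enumeration. Grouping similar terms at a gap between scales is an idea from circuit reconstruction [15].

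The sweep is a variant of the tensor-train SVD [21] and its sketched versions [11, 22]. Recursive projection of moment tensors also appears in [17]. In particular, [22] uses low-order test functions around a product reference. Its analysis assumes a low-order expansion of the target and involves singular values of the unfoldings. We need neither.

Lemma A.6 is a quantitative relative of low-support concentration [1] and of low-degree identifiability for mixtures of product distributions [9]. Mixtures of a fixed number of product distributions are learnable in polynomial time [9, 10], but those algorithms concern nonnegative factors and weights.

Our screening matrix follows principal Hessian directions [18]. It is well known that nonlinear transformations of the label can expose hidden variables [8]. Joshi et al. [13] characterize this effect for a fixed link function of a constant number of variables, with constants that depend on the link. Theorem 1 is uniform over a nonparametric class that allows a growing interaction order, dependence on all modes, and arbitrary cancellation.

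For the lower bounds, the conversion of binary observations into Gaussian ones is in the spirit of [19]. Proposition 5 uses the orthogonality argument of [6].

## 7 Conclusion

For fixed rank, bounded terms, independent noise and a known product design, a regular RKHS without sign functions permits tensor learning in time polynomial in the number of modes. Under the parity hypotheses, this condition is necessary and the optimal exponent is $1/2$. The polynomial in our running time has a very large degree, so the algorithm is not practical. Reducing this degree and allowing unknown input distributions remain open.

---

# Supplementary material

## A Proof of the upper bounds

### A.1 Risk analysis

For unit vectors, put $\rho(u,u')=\min_\pm\|u\pm u'\|$. This is a pseudometric, and $|\langle u,u'\rangle|=1-\rho(u,u')^2/2$.

**Parameters.** Choose $\theta\in(s,1)$ with $\frac1{1+\theta}>\beta$, and put $\delta=\frac1{6d}\big(\frac1{1+\theta}-\beta\big)$. Take $\eta,\omega,\varphi$ from Lemma A.5 for this $\delta$. Define

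$$M=10d^2,\qquad\gamma=\min\{\eta,\sqrt{\delta\omega}/6\},\qquad\zeta=\gamma M^{-d^2},$$

$$q_0=\lceil324d^3/\omega^2\rceil,\qquad q_1=dM^{d^2}+2d^2,\qquad q=q_0+q_1.$$

By Assumption 2, $\mathcal U$ is compact in $L_2$. Let $\mathcal N$ consist of $1$ and a finite $\zeta$-net contained in $\mathcal U$. The algorithm returns $0$ when $n<\max\{6K,B,1/\zeta\}$. Both risk bounds are then trivial because $\|f^*\|\le dB$, so we exclude this case.

**Significant terms.** Call $r$ *significant* if $|v_r|\ge1/n$. The other terms have total norm at most $d/n$. Define

$$S_r=\{k:\rho(u_{r,k},1)\ge\eta\},\qquad m_{r,k}=P(u_{r,k}^2\varphi),\qquad m_r=(m_{r,k})_{k\le K}.$$

For significant $r$, (A1-2) and Lemma A.5(b),(c) give

$$\sum_k\log\|u_{r,k}\|_\infty\le2\log n,\qquad|m_r|^2\le\sum_k|m_{r,k}|\le8\log n,\qquad|S_r|\le\frac{8\log n}\omega.\tag{S-1}$$

*Proof of Theorem 1.* By (2) and (3), $|\mathcal Q(S(g))|\le(nK)^C$. Each space $W$ has dimension at most $d^2$, so its grid has at most $n^C$ points. Hence $|\mathcal G|\le(nK)^C$. Since $\sum_j\lambda_j\le1$, only the first $1/\tau_n$ eigenfunctions occur in a sweep. All matrices therefore have polynomial size, and the basis of $W_i$ is evaluated recursively from that of $W_{i-1}$. This proves the time bound.

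Lemma A.1 partitions the significant indices into *clusters* and assigns a deterministic pair $(p^r,J^r)$ to each significant $r$. Let $F_r$ be the sum of $v_{r'}u_{r'}$ over the cluster of $r$, so that $\|F_r\|_\infty\le dB$. In the space computed from $(p^r,J^r)$, take the grid point nearest to $F_r$, and let $\hat F_r$ be its clipped version. Clipping does not increase the distance to $F_r$. By Lemma A.2,

$$\xi:=\frac dn+\sum_{r\text{ significant}}\|\hat F_r-F_r\|\quad\text{satisfies}\quad\mathrm E\xi^2\le CK^{2d}n^{-\beta}.\tag{S-2}$$

Let $I$ be any set of significant indices from distinct clusters. Put $g_I=\sum_{r\in I}\hat F_r$, and let $h_I$ be the sum of the terms in the clusters that do not meet $I$. Then

$$\|f^*-g_I-h_I\|\le\xi.\tag{S-3}$$

There are at most $2^d$ functions $g_I$. They are bounded by $d^2B$ and depend only on $\mathcal D_1$.

The noise is centered and independent of $x$, and $\Phi\Phi^\top-\Sigma$ has mean zero. Therefore

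$$\mathrm E[\hat G(g_I)\mid\mathcal D_1]=P^K\big[(f^*-g_I)^2(\Phi\Phi^\top-\Sigma)\big].$$

We have $|\Phi|^2\le K$. Also $0\preceq\Sigma\preceq\mathrm{Id}$, because $\Sigma$ is block diagonal and $|\varphi|\le1$. Thus $\Phi\Phi^\top-\Sigma$ has operator norm at most $K$ and Frobenius norm at most $2K$.

Let $\nu$ be the maximum over $I$ of the operator-norm distance between $\hat G(g_I)$ and its conditional mean. Computing the variance in Frobenius norm and using $\mathrm E\epsilon^4\le C$, we obtain

$$\mathrm E\nu\le CKn^{-1/2}.\tag{S-4}$$

By (S-3) and the Cauchy–Schwarz inequality,

$$\big\|\hat G(g_I)-P^K[h_I^2\Phi\Phi^\top]\big\|_{\rm op}\le\nu+K\xi(2\|h_I\|+\xi)+\|h_I\|^2.$$

Suppose that $g_I\in\mathcal G_{|I|}$ and $\|h_I\|^2>2\nu+36K^2\xi^2$. Then the right-hand side is at most $2\|h_I\|^2$. Lemma A.4 gives an index $r$, in a cluster that does not meet $I$, with $|S_r\setminus S(g_I)|\le q_0$. By Lemma A.1(c), $p^r\in\mathcal Q(S(g_I))$. Hence $g_{I\cup\{r\}}\in\mathcal G_{|I|+1}$.

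Start from $I=\emptyset$. Since there are at most $d$ clusters, we reach some $g_I\in\mathcal G$ with $\|h_I\|^2\le2\nu+36K^2\xi^2$. It follows that

$$\min_{g\in\mathcal G}\|g-f^*\|^2\le4\nu+74K^2\xi^2.$$

Apply Lemma A.7 conditionally on $\mathcal D_1$ and $\mathcal D_2$. Its remainder is at most $C\log(nK)/n\le Cn^{-\beta}$. Now (S-2) and (S-4) prove the theorem. ∎

*Proof of Theorem 2.* By (S-1), each $S_r$ is among the sets tried, so every $p^r$ is tried in every round. Thus $\mathcal G$ contains a function $g_I$ with $h_I=0$, whose error is at most $\xi$. The number of sets tried is at most $\min\{(K+1)^{8\log n/\omega},2^K\}$. Together with (3), this gives the time bound and $\log|\mathcal G|\le C\log^2n$. Apply (S-2) and Lemma A.7. ∎

### A.2 Key lemmas

**Lemma A.1** (Existence of probes)**.** *The significant indices can be partitioned into clusters such that each significant $r$ has a probe $p=p^r$ and a set $J=J^r$, with $|J|\le d^2$, satisfying the following.*

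- *(a) For every $r'$ in the cluster of $r$, $\prod_k|\langle p_k,u_{r',k}\rangle|\ge\zeta^{q_1}n^{-3\delta}$.*
- *(b) For every significant $r'$ outside that cluster, both $J$ and $[K]\setminus J$ contain at least $d$ modes with $|\langle p_k,u_{r',k}\rangle|\le1/n$.*
- *(c) $p\in\mathcal Q(S)$ whenever $|S_r\setminus S|\le q_0$.*

*Proof.* Define

$$\Delta(r,r')=\inf\big\{z>0:\#\{k:\rho(u_{r,k},u_{r',k})>z\zeta\}\le z\big\}.$$

This satisfies the triangle inequality because $\rho$ does. There are fewer than $d^2$ pairs, so one of the intervals $[M^i,M^{i+1})$, $0\le i<d^2$, contains no value of $\Delta$. Put $z=M^i$ and $t=z\zeta\in[\zeta,\gamma]$. Since $M>2$, the relation $\Delta<z$ is an equivalence relation. Its classes are the clusters.

Fix $r$, with cluster $\mathcal C$. Let $A$ be the set of modes where $\rho(u_{r,k},u_{r',k})>t$ for some $r'\in\mathcal C$. Then $|A|\le dz$.

A significant $r'\notin\mathcal C$ has $\Delta(r,r')>9d^2z$. Hence more than $8d^2$ modes outside $A$ satisfy $\rho(u_{r,k},u_{r',k})>9t$. Reserve $2d$ such modes for each $r'$, disjointly, and put $d$ of them in $J$. We define $p_k$ in four cases.

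*(1) $k\in A$.* We use Bang's sign argument [3]. For each $r'\in\mathcal C$, choose $\bar u_{r'}\in\mathcal N$ within $\zeta$ of $u_{r',k}$. Choose signs that maximize the norm of $w=\sum_{r'\in\mathcal C}\pm\bar u_{r'}$. Flipping one sign cannot increase the norm, so $|\langle w,\bar u_{r'}\rangle|\ge1$. Since $\|w\|\le d$, we get $|\langle w/\|w\|,u_{r',k}\rangle|\ge1/d-\zeta\ge2\zeta$.

*(2) $k$ is reserved for $r'$.* Write $u=u_{r,k}$ and $u'=u_{r',k}$. The distance from $u$ to $\mathbb Ru'$ is at least $\rho(u,u')/\sqrt2>6t$. Let $\bar u,\bar u'$ be their projections onto $V$, which are within $\zeta$ of $u,u'$. Choose $a$ so that $w=\bar u-a\bar u'$ is orthogonal to $\bar u'$. Then $|a|\le2$, and

$$\langle w,u'\rangle=0,\qquad\langle w/\|w\|,u\rangle=\|w\|\ge6t-3\zeta\ge3t.$$

Since $k\notin A$, the inner product of $w/\|w\|$ with the $k$th factor of any term in $\mathcal C$ has absolute value at least $2t\ge2\zeta$.

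In cases (1) and (2), let $p_k\in\mathcal N_n$ be within $1/n\le\zeta$ of $w/\|w\|$. This gives (b). These cases involve at most $q_1$ modes, each of which contributes a factor of at least $\zeta$ to (a).

*(3) Any other $k\in S_r$.* Take $p_k\in\mathcal N$ within $\zeta$ of $u_{r,k}$. For $r'\in\mathcal C$ we have $\rho(p_k,u_{r',k})\le2\gamma$, so the factor in (a) is at least $1-2\gamma^2\ge e^{-4\gamma^2}$. By (S-1), the product of these factors is at least $n^{-32\gamma^2/\omega}\ge n^{-\delta}$.

*(4) Any other $k\notin S_r$.* Take $p_k=1$. For $r'\in\mathcal C$ we have $\rho(1,u_{r',k})\le2\eta$. By Lemma A.5(a) and (S-1), the product of these factors is at least $n^{-2\delta}$.

This proves (a). For (c), declare exceptional the modes in cases (1) and (2) and those in $S_r\setminus S$. ∎

**Lemma A.2** (Accuracy of sweeping)**.** *For significant $r$ and $(p,J)=(p^r,J^r)$,*

$$\mathrm E\operatorname{dist}\big(F_r,\ W(p,J)\otimes W(p,[K]\setminus J)\big)^2\le CK^{2d}n^{-\beta}.$$

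*Proof.* Write $F=F_r$ and consider the sweep over $J$. Let $M_i$ be the possibly infinite matrix of inner products of $F$ with all the functions (4). Its rank is at most $d$. Condition on the earlier batches. For each $T$, the corresponding block of $\hat M_i-M_i$ has three contributions.

*Truncation.* The block of $M_i$ is the coefficient array of an element of $W_{i-1}\otimes\mathcal H^{\otimes(|T|+1)}$ of norm at most $dBR^d$, where $W_{i-1}$ carries the $L_2$ norm. The squares of the discarded entries therefore sum to at most $(dBR^d)^2\tau_n$.

*Other terms.* Each term of $f^*-F$ contributes Frobenius norm at most $B/n$. This is immediate for an insignificant term. For a significant one, Lemma A.1(b) supplies $d$ modes in $[K]\setminus J\subset O_i$. At least one lies outside $T$ and contributes a factor of at most $1/n$.

*Sampling.* At most $d\tau_n^{-\theta}(1+\sum_j\lambda_j^\theta)^d\le C\tau_n^{-\theta}$ entries are retained. The functions (4) have unit norm and $\mathrm E[y^2\mid x]\le d^2B^2+L^2$, so each entry has variance at most $CK/n$.

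There are at most $K^{d-1}$ sets $T$, and $\tau_n^{-\theta}/n=\tau_n$. Thus

$$\mathrm E\|\hat M_i-M_i\|_F^2\le CK^d\tau_n.\tag{S-5}$$

Let $Q_i$ be the projection onto $W_i$. Since $M_i$ has rank at most $d$, optimality of the truncated SVD gives $\|(\mathrm{Id}-Q_i)\hat M_i\|_F\le\|\hat M_i-M_i\|_F$. Hence

$$\|(\mathrm{Id}-Q_i)M_i\|_F\le2\|\hat M_i-M_i\|_F.$$

Let $\Pi_i$ be the projection onto $W_i\otimes L_2(P^{O_i})$. These spaces decrease with $i$, so the functions $\psi_i=(\Pi_{i-1}-\Pi_i)F$ are orthogonal and sum to $F-\Pi_bF$. Each $\psi_i$ has the form required by Lemma A.6, with $O=O_i$ and, by Lemma A.1(a), $\Lambda=\zeta^{-q_1}n^{3\delta}$. In the notation of that lemma, Parseval's identity gives

$$\sum_{|T|<d}\|(\psi_i)_T\|^2=\|(\mathrm{Id}-Q_i)M_i\|_F^2.$$

Lemma A.6, the Cauchy–Schwarz inequality and (S-5) now yield $\mathrm E\|\psi_i\|^2\le Cn^{6d\delta}K^{2d-1}\tau_n$. Summing over $i$ gives $\mathrm E\|F-\Pi_bF\|^2\le CK^{2d}n^{-\beta}$.

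The same argument applies to the sweep over $[K]\setminus J$. The two final projections commute, so the squared distance to the tensor product is at most the sum of the two squared errors. ∎

**Lemma A.3** (Concentration under arbitrary cancellation)**.** *Let $h=\sum_{r=1}^dv_r\prod_ku_{r,k}(x^{(k)})$, with unit vectors $u_{r,k}$ and arbitrary real $v_r$. For each $r$, let $Y_r=\sum_kY_{r,k}(x^{(k)})$, where $P(u_{r,k}^2Y_{r,k})=0$ and $\sum_k\|Y_{r,k}\|_\infty^2\le1$. Then*

$$\big\|h\cdot\min_r|Y_r|\big\|\le2d\,\|h\|.$$

*Proof.* Partition $[K]$ into possibly empty sets $A_1,\dots,A_d$. Let $\Pi_r$ be the orthogonal projection onto the functions that equal $\prod_{k\in A_r}u_{r,k}$ times a function of the other modes. These projections act on disjoint sets of modes, so they commute. Since $\Pi_r$ fixes the $r$th term of $h$, we have $\prod_r(\mathrm{Id}-\Pi_r)h=0$. Consequently,

$$h=\sum_rh_r,\qquad h_r=\Pi_r\prod_{r'<r}(\mathrm{Id}-\Pi_{r'})h,$$

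and the $h_r$ are mutually orthogonal.

Put $Z_r=d\sum_{k\in A_r}Y_{r,k}$. Because $h_r$ lies in the range of $\Pi_r$,

$$\|h_rZ_r\|=\sigma_r\|h_r\|,\qquad\sigma_r^2=d^2\sum_{k\in A_r}P(u_{r,k}^2Y_{r,k}^2).$$

Therefore

$$\big\|h\min_r|Z_r|\big\|\le\sum_r\|h_rZ_r\|\le\|h\|\Big(\sum_r\sigma_r^2\Big)^{1/2}.$$

Now assign each mode to a part independently and uniformly. Then $\mathrm E\sum_r\sigma_r^2\le d^2$. For almost every $x$, we also have $\mathrm E(Z_r-Y_r)^2=(d-1)\sum_kY_{r,k}^2\le d$, so $\mathrm E\max_r(Z_r-Y_r)^2\le d^2$. Finally,

$$\min_r|Y_r|\le\min_r|Z_r|+\max_r|Z_r-Y_r|.$$

Multiply by $|h|$ and take the $L_2$ norm over both $x$ and the partition. ∎

**Lemma A.4** (Accuracy of screening)**.** *Let $h=\sum_{r\in I}v_ru_r\ne0$ be a sum of significant terms, and put $G=P^K[h^2\Phi\Phi^\top]/\|h\|^2$. Suppose that a symmetric matrix $\hat G$ satisfies $\big\|\hat G/\|h\|^2-G\big\|_{\rm op}\le2$. Then the set $S$ obtained from $\hat G$ by (2) satisfies $|S_r\setminus S|\le q_0$ for some $r\in I$.*

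*Proof.* Let $\mu$ have density $h^2/\|h\|^2$ with respect to $P^K$. For any unit vectors $a_r\in\mathbb R^{d_0K}$, apply Lemma A.3 to $Y_r=\frac12a_r^\top(\Phi-m_r)$. This gives

$$\big\|\min_{r\in I}|a_r^\top(\Phi-m_r)|\big\|_{L_2(\mu)}\le4d.\tag{S-6}$$

If a unit vector $a$ is orthogonal to all $m_r$ with $r\in I$, taking $a_r=a$ gives $a^\top Ga\le16d^2$. Hence $G$ has at most $d$ eigenvalues above $16d^2$. Let $\Pi$ be the projection used in screening. By Weyl's inequality,

$$a^\top Ga\le16d^2+4\le20d^2\qquad\text{for every unit }a\in\ker\Pi.\tag{S-7}$$

Put $\kappa=\min_{r\in I}|m_r-\Pi m_r|$. If $\kappa>0$, let $a_r$ be the unit vector along $m_r-\Pi m_r$. Then $a_r^\top m_r\ge\kappa$ for every $r$, so pointwise

$$\kappa\le\min_r|a_r^\top(\Phi-m_r)|+\max_r|a_r^\top\Phi|.$$

Taking $L_2(\mu)$ norms and using (S-6) and (S-7), we get $\kappa\le4d+\sqrt{20d^3}\le9d^{3/2}$.

Let $r$ attain $\kappa$, and let $k\in S_r\setminus S$. By (S-1) and (2), $|(\Pi m_r)_k|^2\le\ell_k|m_r|^2\le\omega^2/4$. By Lemma A.5(b), $|m_{r,k}|\ge\omega$. Each such $k$ therefore contributes at least $\omega^2/4$ to $\kappa^2$, and there are at most $324d^3/\omega^2$ of them. ∎

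### A.3 Technical lemmas

**Lemma A.5.** *Under Assumptions 2–4, for every $\delta>0$ there are $\eta,\omega\in(0,1]$ and $\varphi:\mathcal X\to\mathbb R^{d_0}$, with $P\varphi=0$ and $|\varphi|\le1$, such that the following hold for all $u\in\mathcal U$.*

- *(a) If $\rho(u,1)\le2\eta$, then $|Pu|\ge\|u\|_\infty^{-\delta}$.*
- *(b) If $\rho(u,1)\ge\eta$, then $|P(u^2\varphi)|\ge\omega$.*
- *(c) $|P(u^2\varphi)|\le\min\{1,4\log\|u\|_\infty\}$.*

*Proof.* Write $U=\|u\|_\infty\ge1$.

(a) Put $a=\min\{\delta/4,1/2\}$, and choose $\eta$ with $c_2(2\eta)^{1-s_2}(R+\|1\|_{\mathcal H})^{s_2}\le a$. After a change of sign, Assumption 3 gives $\|u-1\|_\infty\le a$. Let $\bar u=Pu\in[\frac12,1]$ and $\sigma^2=1-\bar u^2\le a^2$. From $P[(U-u)(u-1+a)]\ge0$ we get

$$\sigma^2\le(U-\bar u)(\bar u-1+a)\le a(U-1+\sigma^2).$$

Thus $\sigma^2\le2a(U-1)\le4a\log U$. It follows that $-\log\bar u=-\frac12\log(1-\sigma^2)\le\sigma^2\le\delta\log U$.

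(b) The set $\mathcal U'=\{u\in\mathcal U:\rho(u,1)\ge\eta\}$ is compact in $L_2$. If it is empty, take $\varphi=0$. Otherwise, for $w\in\mathcal U'$, the function $w^2-1$ is bounded and centered. The continuous map $u\mapsto P[u^2(w^2-1)]$ takes the value $\|w^2-1\|^2$ at $w$, which is positive by Assumption 4.

By compactness, there are $w_1,\dots,w_{d_0}$ for which these maps have no common zero on $\mathcal U'$. Let $\varphi$ be the vector $(w_i^2-1)_i$, scaled so that $|\varphi|\le1$. Let $\omega$ be the minimum of $|P(u^2\varphi)|$ over $\mathcal U'$.

(c) The bound $1$ is immediate. Moreover,

$$|P(u^2\varphi)|\le P|u^2-1|=2P(u^2-1)_+\le2(1-U^{-2})\le4\log U.\qquad∎$$

**Lemma A.6.** *Let $\psi=\sum_{r=1}^da_r\otimes\bigotimes_{k\in O}u_{r,k}$, where the $a_r$ belong to an arbitrary Hilbert space. Suppose that the unit vectors $u_{r,k}$ and $p_k$ satisfy $\prod_{k\in O}|\langle p_k,u_{r,k}\rangle|\ge1/\Lambda$ for every $r$. Let $\psi_T$ be obtained by contracting $\psi$ with $p_k$ in every mode $k\in O\setminus T$. Then*

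$$\|\psi\|\le(2\Lambda)^d\sum_{T\subset O,\ |T|<d}\|\psi_T\|.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $E_k$ act on mode $k$ by $E_kf=u_{d,k}\langle p_k,f\rangle/\langle p_k,u_{d,k}\rangle$. Then $\|E_k\|\ge1$, $\prod_k\|E_k\|\le\Lambda$ and $\|\mathrm{Id}-E_k\|\le2\|E_k\|$. We have

$$\psi=\Big(\prod_kE_k\Big)\psi+\sum_{j\in O}\Big(\prod_{k<j}E_k\Big)(\mathrm{Id}-E_j)\psi.$$

The first term has norm at most $\Lambda\|\psi_\emptyset\|$. The $j$th summand has norm $\|\psi'\|\prod_{k<j}\|E_k\|$, where $\psi'=(\mathrm{Id}-E_j)\psi_{\{k\ge j\}}$.

The $d$th term vanishes in $\psi'$. Absorb mode $j$ into the coefficients and apply the induction hypothesis to the modes $k>j$. This gives

$$\|\psi'\|\le(2\Lambda)^{d-1}\,2\|E_j\|\sum_{T'\subset\{k>j\},\ |T'|<d-1}\|\psi_{T'\cup\{j\}}\|.$$

Now sum over $j$. Each nonempty $T$ occurs exactly once, for $j=\min T$. ∎

**Lemma A.7.** *Assume (A1-3). Let $\mathcal G$ be a fixed finite set with $\|g-f^*\|_\infty\le A$ for all $g\in\mathcal G$. The least squares choice $\hat g$ from $n'$ observations satisfies*

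$$\mathrm E\|\hat g-f^*\|^2\le4\min_{g\in\mathcal G}\|g-f^*\|^2+4(4L^2+A^2)\frac{\log|\mathcal G|}{n'}.$$

*Proof.* This is the standard exponential moment argument. Put $D_g=g-f^*$, $l_g=D_g^2-2\epsilon D_g$ and $t=1/(4L^2+A^2)$. Then $\hat g$ minimizes the sample mean $\bar l_g$. By (A1-3),

$$\mathrm Ee^{-tl_g}\le\mathrm Ee^{-tD_g^2/2}\le e^{-t\|D_g\|^2/4}.$$

Independence and Jensen's inequality give $\mathrm E\max_g(\|D_g\|^2/4-\bar l_g)\le\log|\mathcal G|/(tn')$. Combine this with $\mathrm E\bar l_{\hat g}\le\min_g\|D_g\|^2$. ∎

## B Proof of the lower bounds

*Proof of Theorem 3.* We first show that a good estimator reveals the support of a product. Let $f^*=v\prod_{k\in S}u(x^{(k)})$, where $u$ is a fixed nonconstant unit vector, $\|f^*\|_\infty\le1$ and $v\ge K^{-O(1)}$. Suppose that $\hat f$ has risk $o(v^2)$, and clip it to $[-1,1]$.

Let $x'$ be $x$ with its $k$th mode resampled. By Markov's inequality, with probability $1-o(1)$ and uniformly in $k$,

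$$\frac{\mathrm E_{x,x'}(\hat f(x)-\hat f(x'))^2}{2\|\hat f\|^2}=\operatorname{Var}(u)\,\mathbf 1\{k\in S\}+o(1).$$

Polynomially many evaluations estimate the numerator and denominator within $o(v^2)$, and thus recover $S$. It remains to turn parity samples into regression samples.

*Part 3.* Choose $z\in\mathcal H$ with $Pz=0$ and $\|z\|_\infty=1$. Take $R$ large enough that $1$ and $u=z/\|z\|$ belong to $\mathcal U$. Put $K=N$. Given a sparse parity sample $(b,b_0)$, draw the $x^{(k)}$ independently from $(1+b_kz)\,\mathrm dP$ by rejection sampling.

Then $x\sim P^K$. Given $x$, the bits $b_k$ are independent with means $z(x^{(k)})$. Hence

$$\mathrm E[b_0\mid x]=t(x):=\tfrac12\prod_{k\in S}z(x^{(k)}),\qquad\|t\|\ge\tfrac12K^{-a_0},\quad a_0=\log_2(1/\|z\|).$$

Use $y=b_0$ and $f^*=t$. For any $\beta>0$, taking $n$ to be a sufficiently large power of $K$ makes $K^an^{-\beta}=o(\|t\|^2)$.

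*Part 1.* Use the same $x$ and set $y=\alpha b_0+\epsilon$, where $\epsilon\sim N(0,1)$ and $\alpha=n^{-1/4}/4$. Given $x$, the variable $Z=\alpha(b_0-t(x))$ is centered, has variance at most $\alpha^2$, and satisfies $|Z|\le1/2$. Let $Z'$ be a conditionally independent copy. The $\chi^2$ divergence of the conditional law of $y$ from $N(\alpha t(x),1)$ is

$$\mathrm Ee^{ZZ'}-1\le\mathrm E(ZZ')^2\le\alpha^4.$$

The whole sample therefore has Kullback–Leibler divergence at most $n\alpha^4=1/256$ from model (1) with $f^*=\alpha t$. By Pinsker's inequality, the total variation distance is below $0.05$.

We have $\|f^*\|^2\ge n^{-1/2}K^{-2a_0}/64$. If $\beta>1/2$, taking $n$ to be a sufficiently large power of $K$ makes $K^an^{-\beta}=o(\|f^*\|^2)$. We then recover $S$ with probability at least $0.95-o(1)$.

*Part 2.* Let $\sigma\in\mathcal H$ be nonconstant with $\sigma^2=1$, so that $|P\sigma|<1$. Take $R$ large enough that $1,\sigma\in\mathcal U$. Use $K=N^2$ modes, divided into $N$ blocks of size $N$.

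Given a parity sample, draw block $j$ from $P^N$ conditioned on the product of its values of $\sigma$ being $b_j$. Under $P^N$ this product has mean $(P\sigma)^N$. Hence rejection sampling is efficient, and the law of $x$ is within total variation $N|P\sigma|^N$ of $P^K$. Let $\chi(x)$ be the product of $\sigma(x^{(k)})$ over the blocks indexed by $S$. Then $\mathrm E[b_0\mid x]=\chi(x)/2$.

Put $\alpha=1/N$. Independently of $(x,b_0)$, draw $Z=|\alpha+\epsilon|$ with $\epsilon\sim N(0,1)$, and a sign $\varsigma$ with conditional mean $\min\{1,2\tanh(\alpha Z)\}$. Output $y=b_0\varsigma Z$.

A variable with law $N(\alpha\chi(x),1)$ has absolute value distributed as $Z$, and its sign has conditional mean $\chi(x)\tanh(\alpha Z)$. Our output has the same conditional law whenever $Z\le N/2$, which fails with probability $e^{-\Omega(N^2)}$. So polynomially many generated samples are within total variation $o(1)$ of model (1) with $f^*=\alpha\chi$.

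For any $\beta>0$, a polynomial $n$ gives risk $o(\alpha^2)$. We recover the modes of $\chi$, and hence $S$. ∎

*Proof of Proposition 5.* For $|S|=d$, put $\Theta_S=\sum_{k\in S}x^{(k)}\bmod2\pi$ and $f_S=\cos\Theta_S$. Expanding the cosines into exponentials gives

$$f_S=\frac{2^{d-1}}d\sum_{j=0}^{d-1}(-1)^j\prod_{k\in S}\cos\big(x^{(k)}+\pi j/d\big).$$

Thus $f_S$ satisfies Assumption 1. The variables $\Theta_S$ are uniform and pairwise independent. In particular, $\|f_S-f_{S'}\|=1$ for $S\ne S'$.

Let $Q_S$ be the law of $(x,y)$ under $f_S$. Let $Q_0$ be the product of its $x$- and $y$-marginals, which does not depend on $S$. Put $L_S=\mathrm dQ_S/\mathrm dQ_0$. For fixed $y$, this is a function of $\Theta_S$ with mean one. The functions $L_S-1$ are therefore orthogonal in $L_2(Q_0)$. By Jensen's inequality, with independent uniform $\Theta,\Theta'$,

$$\mathrm E_{Q_0}L_S^2\le\mathrm E\exp\big((\cos\Theta-\cos\Theta')^2\big)\le e^4.$$

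Answer each query with its expectation under $Q_0$. By Bessel's inequality, each answer is invalid for at most $e^4/\tau^2$ sets $S$. The final output is at distance less than $1/2$ from at most one $f_S$, so the queries must exclude all the other sets. ∎
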